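# Projections of Pattern Structures with a Prescribed Representation Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern structures extend formal concept analysis to objects with complex descriptions, and projections simplify these descriptions. Buzmakov, Kuznetsov and Napoli proved that, if the semilattice of descriptions is complete, the representation contexts of o-projected pattern structures are exactly the contexts simpler than the original one. We prove this for every pattern structure, and with a stronger conclusion. Each simpler context is realized by a greatest projection, which changes no surviving intent, and intervals of projections are mapped onto intervals of contexts. We also describe all pattern lattices that o-projections produce. Next, we characterize the pairs of contexts for which, in every pattern structure represented by the first, the second is realized by a projection preserving all existing nonempty meets. We give a similar criterion for arbitrary projections of posets with a least element. For an individual finite structure, both realization problems are NP-complete.

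## 1 Introduction

Data such as graphs, sequences or tuples of intervals are more naturally compared through their common parts than through binary attributes. Pattern structures [5] bring such data into formal concept analysis (FCA) [6] by giving each object a description in a meet-semilattice. The resulting lattices are often too large, so descriptions are simplified by a kernel operator, called a projection. It is then important to know which simplifications of the data a projection can achieve.

Ganter and Kuznetsov [5, Theorem 2] studied this question by means of representation contexts, and Kaiser and Schmidt [9] amended their statement. Buzmakov, Kuznetsov and Napoli [3] observed that a kernel operator need not preserve similarity. They introduced o-projections, in which the semilattice is replaced by the set of fixed points. Their main theorem identifies the representation contexts of o-projected structures with the contexts that are *simpler* than the original one. It assumes that the whole semilattice of descriptions is complete, and its proof uses joins of descriptions, which the definition of a pattern structure does not provide.

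In this paper we improve that theorem as follows.

1. We remove the completeness assumption and strengthen the conclusion. In any pattern structure, each simpler context is realized by a greatest projection. A realization can also be found between two comparable projections whenever the context lies between their contexts (Theorem 3). This follows from a description of all projected pattern lattices, intents included (Theorem 2).
2. We determine exactly when the two contexts guarantee a realizing projection that preserves all existing nonempty meets (Theorem 4). For finite concept lattices, the same criterion governs the identity $\psi(x\sqcap y)=\psi(x)\sqcap\psi(y)$, on which the approach of [5] relies.
3. We show that the remaining assumption is needed: among posets with a top, the existence of greatest realizations characterizes meet-semilattices (Theorem 5). We also determine which pairs of contexts guarantee a realization over posets with a least element (Theorem 6).

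The criteria of Theorems 4 and 6 concern all structures with a given context. For one given finite structure, both questions are NP-complete (Theorem 7).

It is well known that kernel operators coarsen a Galois lattice; see [15] and the references there. Lumpe and Schmidt [11, 12] studied projections and morphisms of pattern structures over posets, a setting developed further in [1]. Simpler contexts also appear as the views of [4], and Hanika and Hirth [8] studied the lattice they form. Our subject is the converse passage, from a simpler context to a projection of a given set of descriptions. The closest earlier result on it that we know is the theorem of [3].

Section 2 recalls the definitions and that theorem. Section 3 contains the results for semilattices, and Section 4 treats posets and complexity.

## 2 Pattern Structures

A *closure system* on a set $G$ is a family of subsets closed under arbitrary intersections, the empty intersection being $G$. The extents of a formal context $\mathbb K=(G,M,I)$ form a closure system $\mathrm{Ext}(\mathbb K)$. Every closure system $\mathcal C$ arises in this way, from the context $(G,\mathcal C,\in)$.

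**Definition 1** ([5, 11]). A *pattern setup* is a triple $\mathbb P=(G,D,\delta)$, where $(D,\sqsubseteq)$ is a poset and $\delta:G\to D$. For $d\in D$ and $A\subseteq G$ put
$$d^\diamond=\{g\in G\mid d\sqsubseteq\delta(g)\},\qquad A^\diamond=\inf\{\delta(g)\mid g\in A\}.$$
If $A^\diamond$ exists for every $A\subseteq G$, we call $\mathbb P$ a *poset pattern structure*. If, in addition, $D$ is a meet-semilattice, then $\mathbb P$ is a *pattern structure*, and the meet $\sqcap$ is its *similarity operation*.

As in [3], the empty set is included, so a poset pattern structure has a top description $\emptyset^\diamond$. The semilattice $D$ is *complete* if every subset of $D$ has an infimum. Definition 1 asks this only of subsets of $\delta(G)$.

We call $d^\diamond$ the *extent* of $d$ and write $\mathrm{Ext}(\mathbb P)=\{d^\diamond\mid d\in D\}$. In a poset pattern structure the operators $(\cdot)^\diamond$ form a Galois connection, and $\mathrm{Ext}(\mathbb P)$ is a closure system. The *pattern concepts* are the pairs $(A,A^\diamond)$ with $A\in\mathrm{Ext}(\mathbb P)$, and $A^\diamond$ is the *intent* of such a concept.

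### 2.1 Running Examples

**Example 1.** Let $D$ consist of a least element $\bot$, two incomparable elements $a,b$, and an infinite chain $c_1\sqsupset c_2\sqsupset\cdots$ above both $a$ and $b$. This is a meet-semilattice in which $a$ and $b$ have no join. Let $G=\{1,2,3\}$, $\delta(1)=a$, $\delta(2)=b$ and $\delta(3)=c_2$. We obtain a pattern structure with the following extents.

| $d$ | $\bot$ | $a$ | $b$ | $c_i$, $i\ge2$ | $c_1$ |
|---|---|---|---|---|---|
| $d^\diamond$ | $G$ | $\{1,3\}$ | $\{2,3\}$ | $\{3\}$ | $\emptyset$ |

**Example 2.** Given a closure system $\mathcal E$ on $G$, order $D=\mathcal E$ by reverse inclusion, and let $\delta(g)$ be the least member of $\mathcal E$ containing $g$. The infimum of a family in $D$ is the least member of $\mathcal E$ containing its union, so $D$ is complete. Moreover, $Y^\diamond=Y$ for each description $Y$. We denote this pattern structure by $\mathbb P_{\mathcal E}$.

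### 2.2 Projections

**Definition 2** ([5, 3]). A *projection* of $D$ is a monotone idempotent map $\psi:D\to D$ with $\psi(d)\sqsubseteq d$ for all $d$. Its image $\psi(D)$ is its *fixed set*. We write $\psi_1\le\psi_2$ if $\psi_1(D)\subseteq\psi_2(D)$. The *o-projected* setup is $\psi(\mathbb P)=(G,\psi(D),\psi\circ\delta)$.

Below, $(\cdot)^\diamond$ always refers to $\mathbb P$. The following facts are standard [2, 3, 15].

**Proposition 1.** *Let $\mathbb P=(G,D,\delta)$ be a pattern setup and $\psi$ a projection of $D$.*

1. *A set $F\subseteq D$ is the fixed set of a projection if and only if, for each $d\in D$, there is a greatest element of $F$ below $d$. The projection maps $d$ to this element.*
2. *Each $f\in\psi(D)$ has the same extent in $\mathbb P$ and in $\psi(\mathbb P)$. Thus $\mathrm{Ext}(\psi(\mathbb P))=\{f^\diamond\mid f\in\psi(D)\}$.*
3. *If $\mathbb P$ is a pattern structure or a poset pattern structure, then so is $\psi(\mathbb P)$. In this case $\psi(A^\diamond)^\diamond=A$ for all $A\in\mathrm{Ext}(\psi(\mathbb P))$.*

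*Proof.* For $f\in\psi(D)$ we have $f\sqsubseteq d\Leftrightarrow f\sqsubseteq\psi(d)$. This gives statement 2 and the necessity in statement 1. For sufficiency, the map described there is clearly monotone, idempotent and contractive.

The same equivalence shows that $\psi(\inf X)$ is the infimum of $\psi(X)$ in $\psi(D)$ whenever $\inf X$ exists. This gives the first part of statement 3. Finally, if $A=f^\diamond$ with $f$ fixed, then $f\sqsubseteq\psi(A^\diamond)\sqsubseteq A^\diamond$, and both outer terms have extent $A$. ∎

### 2.3 Representation Contexts

Let $\mathbb P$ be a poset pattern structure. A *representation context* $\mathbb R(\mathbb P)$ is a context $(G,M,I)$ with $M\subseteq D$ and $gIm\Leftrightarrow m\sqsubseteq\delta(g)$, such that each extent of $\mathbb P$ is an intersection of columns. This is the $\sqcup$-density condition of [5, 3], expressed through extents. It says that $\mathrm{Ext}(\mathbb R(\mathbb P))=\mathrm{Ext}(\mathbb P)$. Conversely, any context with these extents becomes a representation context once equal columns are merged and each attribute $m$ is renamed $(m')^\diamond$. As in [3], we disregard such changes.

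**Definition 3.** For contexts on the same object set, $\mathbb K$ is *simpler* than $\mathbb K_0$, written $\mathbb K\le_S\mathbb K_0$, if each column of $\mathbb K$ is an intersection of columns of $\mathbb K_0$ [3]. Equivalently, $\mathrm{Ext}(\mathbb K)\subseteq\mathrm{Ext}(\mathbb K_0)$. A projection $\psi$ *realizes* $\mathbb K$ in $\mathbb P$ if $\mathbb K$ is a representation context of $\psi(\mathbb P)$, that is, if $\mathrm{Ext}(\psi(\mathbb P))=\mathrm{Ext}(\mathbb K)$.

**Theorem 1** (Theorem 5 from [3]). *Let $\mathbb P$ be a pattern structure whose semilattice is complete. A context $\mathbb K$ is realized by a projection if and only if $\mathbb K\le_S\mathbb R(\mathbb P)$.*

The proof in [3] takes as fixed set all joins of the descriptions $(m')^\diamond$, where $m$ ranges over the attributes of $\mathbb K$. For finite $\mathbb K$ this set is finite. Without completeness, no finite fixed set need work.

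**Example 3.** In Example 1, let $\mathbb K$ have the columns $\{1,3\}$ and $\{2,3\}$. A realizing projection fixes $\bot,a,b$ and does not fix $c_1$. Since $\psi(c_i)$ lies above $a$ and $b$, it equals $c_j$ for some $j\ge i$. By Proposition 1, the realizing fixed sets are exactly
$$\{\bot,a,b\}\cup\{c_j\mid j\in J\},\qquad J\subseteq\{2,3,\dots\}\text{ infinite}.$$
None of them is complete, and none is minimal. Completing $D$ first does not help, because the construction of [3] then sends all $c_i$ to the new element $a\sqcup b\notin D$.

Moreover, the projections given by even and by odd indices have no meet. Their maximal common lower bounds have the fixed sets $\{\bot,a\}$ and $\{\bot,b\}$. So the semilattice of projections of [3, Proposition 4] is also unavailable here.

## 3 Projections with a Prescribed Context

### 3.1 Pattern Lattices of o-projected Pattern Structures

A representation context records only extents. We start with a finer question: *which lattices of extents and intents can an o-projection produce?* The answer requires binary meets only.

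**Definition 4.** A *labelled closure system* of a pattern setup $(G,D,\delta)$ is a closure system $\mathcal C$ on $G$ together with a map $s:\mathcal C\to D$ such that, for all $A,B\in\mathcal C$,
$$s(A)^\diamond=A\qquad\text{and}\qquad A\subseteq B\Rightarrow s(B)\sqsubseteq s(A).$$

**Theorem 2.** *Let $\mathbb P=(G,D,\delta)$ be a pattern setup in which $D$ is a meet-semilattice. For $\mathfrak B\subseteq\wp(G)\times D$ the following are equivalent.*

1. *For some projection $\psi$, the setup $\psi(\mathbb P)$ is a pattern structure whose set of pattern concepts is $\mathfrak B$.*
2. *$\mathfrak B=\{(A,s(A))\mid A\in\mathcal C\}$ for a labelled closure system $(\mathcal C,s)$ of $\mathbb P$.*

*In this case there is a greatest such projection, and its fixed set is*
$$F_s=\{d\in D\mid d^\diamond\in\mathcal C\text{ and }d\sqsubseteq s(d^\diamond)\}.$$

*Proof.* $(1\Rightarrow2)$. Let $\mathcal C=\mathrm{Ext}(\psi(\mathbb P))$, and let $s(A)$ be the intent of $A$ in $\psi(\mathbb P)$. By Proposition 1(2), this is a labelled closure system of $\mathbb P$. In a pattern structure each description lies below the intent of its extent, so $\psi(D)\subseteq F_s$.

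$(2\Rightarrow1)$. Given $d\in D$, put
$$A_d=\bigcap\{x^\diamond\mid x\in F_s,\ x\sqsubseteq d\}\in\mathcal C,\qquad y=d\sqcap s(A_d).$$
If $x\in F_s$ and $x\sqsubseteq d$, then $A_d\subseteq x^\diamond$. Hence $x\sqsubseteq s(x^\diamond)\sqsubseteq s(A_d)$, and so $x\sqsubseteq y$. As this holds for every such $x$, we get $y^\diamond\subseteq A_d$. On the other hand, $y\sqsubseteq s(A_d)$ gives $y^\diamond\supseteq A_d$. Thus $y^\diamond=A_d$ and $y\in F_s$. So $y$ is the greatest element of $F_s$ below $d$, and $F_s$ is the fixed set of a projection $\psi$. It is a semilattice with meet $\psi(x\sqcap x')$.

Let $B\subseteq G$, and let $\overline B$ be its closure in $\mathcal C$. For $f\in F_s$ we have
$$f\sqsubseteq\psi(\delta(g))\text{ for all }g\in B\iff B\subseteq f^\diamond\iff\overline B\subseteq f^\diamond\iff f\sqsubseteq s(\overline B).$$
Since $s(\overline B)\in F_s$, it is the infimum of $\psi(\delta(B))$ in $F_s$. Hence $\psi(\mathbb P)$ is a pattern structure with set of concepts $\mathfrak B$. By the first part of the proof, $\psi$ is the greatest projection with this property. ∎

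### 3.2 Realization in Arbitrary Pattern Structures

We can now prove the strengthened form of Theorem 1.

**Theorem 3.** *Let $\mathbb P=(G,D,\delta)$ be any pattern structure. A context $\mathbb K$ is realized by a projection if and only if $\mathbb K\le_S\mathbb R(\mathbb P)$. For such a context the following holds.*

1. *The set $\{d\in D\mid d^\diamond\in\mathrm{Ext}(\mathbb K)\}$ is the fixed set of a projection $\pi_{\mathbb K}$ realizing $\mathbb K$. Every pattern concept of $\pi_{\mathbb K}(\mathbb P)$ is a pattern concept of $\mathbb P$.*
2. *For every projection $\psi$,*
$$\psi\le\pi_{\mathbb K}\iff\mathbb R(\psi(\mathbb P))\le_S\mathbb K.$$
*In particular, $\pi_{\mathbb K}$ is the greatest projection realizing $\mathbb K$.*
3. *For every projection $\psi$ the meet $\psi\wedge\pi_{\mathbb K}$ exists. The corresponding o-projected structure has the system of extents $\mathrm{Ext}(\psi(\mathbb P))\cap\mathrm{Ext}(\mathbb K)$.*
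4. *Given projections $\psi_0\le\psi_1$, the context $\mathbb K$ is realized by some $\psi$ with $\psi_0\le\psi\le\psi_1$ if and only if*
$$\mathbb R(\psi_0(\mathbb P))\le_S\mathbb K\le_S\mathbb R(\psi_1(\mathbb P)).$$

*Proof.* A realized context is simpler than $\mathbb R(\mathbb P)$ by Proposition 1(2). Now let $\mathcal C=\mathrm{Ext}(\mathbb K)\subseteq\mathrm{Ext}(\mathbb P)$.

1. The map $s(A)=A^\diamond$ makes $\mathcal C$ a labelled closure system. Since $d\sqsubseteq d^{\diamond\diamond}$ for all $d$, we have $F_s=\{d\mid d^\diamond\in\mathcal C\}$, and Theorem 2 applies.

2. By Proposition 1(2), both sides say that $f^\diamond\in\mathcal C$ for all $f\in\psi(D)$.

3. Apply statement 1 to the pattern structure $\psi(\mathbb P)$ and the closure system $\mathrm{Ext}(\psi(\mathbb P))\cap\mathcal C$. We obtain a projection $\rho$ of $\psi(D)$ with these extents and with fixed set $\psi(D)\cap\pi_{\mathbb K}(D)$. Then $\rho\circ\psi$ is a projection of $D$ with the same fixed set. Since projections are ordered by their fixed sets, it is the required meet.

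4. Necessity follows from Proposition 1(2). For sufficiency take $\psi=\psi_1\wedge\pi_{\mathbb K}$. It realizes $\mathbb K$ by statement 3. By statement 2 we have $\psi_0\le\pi_{\mathbb K}$, and hence $\psi_0\le\psi$. ∎

In Example 3, $\pi_{\mathbb K}$ sends $c_1$ to $c_2$ and fixes everything else. That example shows that two projections cannot always be combined by a meet. The greatest realizations always can.

**Corollary 1.** *In any pattern structure $\mathbb P$, the projections $\pi_{\mathbb K}$ form a complete lattice, isomorphic to the lattice of closure systems contained in $\mathrm{Ext}(\mathbb P)$. Its infima are also infima in the order of all projections.*

*Proof.* The isomorphism follows from Theorem 3(1) and (2). The map $\mathcal C\mapsto\{d\mid d^\diamond\in\mathcal C\}$ preserves intersections, which gives the second claim. ∎

One motivation in [3] is to prune concepts while keeping the descriptions of objects. By Theorem 3, a context $\mathbb K\le_S\mathbb R(\mathbb P)$ has a realization with $\psi\circ\delta=\delta$ exactly when $\delta(g)^\diamond\in\mathrm{Ext}(\mathbb K)$ for all $g\in G$.

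### 3.3 Computation of the Greatest Projection

From now on, $B''$ denotes the closure of $B\subseteq G$ in the simpler context $\mathbb K$, and $g''=\{g\}''$. The projection $\pi_{\mathbb K}$ can be evaluated without joins and without building a lattice.

**Proposition 2.** *Let $\mathbb P$ be a pattern structure with finite $G$, let $\mathbb K\le_S\mathbb R(\mathbb P)$, and let $d\in D$. Start with $x=d$ and, while there is an object $g\in(x^\diamond)''\setminus x^\diamond$, replace $x$ by $x\sqcap\delta(g)$. After at most $|G|$ replacements the procedure stops with $x=\pi_{\mathbb K}(d)$.*

*Proof.* Each replacement enlarges $x^\diamond$. Let $f=\pi_{\mathbb K}(d)$. If $f\sqsubseteq x$, then $(x^\diamond)''\subseteq f^\diamond$, so $f\sqsubseteq\delta(g)$ for the chosen object $g$. Thus $f\sqsubseteq x\sqsubseteq d$ throughout. The final $x$ is fixed by $\pi_{\mathbb K}$, and hence equals $f$. ∎

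### 3.4 Realization by Meet-Preserving Projections

An o-projection may change the similarity operation, whereas in [5] it is meant to stay the same. *When can a simpler context be realized without changing it?*

**Definition 5.** A projection $\psi$ of a meet-semilattice $D$ is *similarity-preserving* if $\psi(x\sqcap y)=\psi(x)\sqcap\psi(y)$ for all $x,y$. It is *meet-preserving* if $\psi(\inf X)$ is the infimum of $\psi(X)$ in $D$ for every nonempty $X\subseteq D$ that has an infimum.

For finite $D$ the two notions coincide. To state the criterion, let $\mathcal C=\mathrm{Ext}(\mathbb K)$. For $h\in G$ and $A\in\mathcal C$ put
$$N_h=\{g\in G\mid h\notin g''\},\qquad U_h=N_h'',\qquad\widehat A=\bigcap_{h\in G\setminus A}U_h.$$
The set $N_h$ is the union of the members of $\mathcal C$ that omit $h$. In particular, $A\subseteq\widehat A$. The expression $\widehat A$ is an adaptation to extents of Raney's formula characterizing complete distributivity [13, 14].

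**Theorem 4.** *Let $\mathbb K\le_S\mathbb K_0$, $\mathcal C=\mathrm{Ext}(\mathbb K)$ and $\mathcal E=\mathrm{Ext}(\mathbb K_0)$. The following are equivalent.*

1. *In every pattern structure with representation context $\mathbb K_0$, some meet-preserving projection realizes $\mathbb K$.*
2. *The same holds in every such pattern structure whose semilattice is complete.*
3. *The following two conditions hold.*
   - *(M1) For every nonempty subfamily of $\mathcal C$, the least member of $\mathcal E$ containing its union belongs to $\mathcal C$.*
   - *(M2) If $A\in\mathcal C$, $X\in\mathcal E$ and $A\subseteq X\subseteq\widehat A$, then $X\in\mathcal C$.*

*In this case the projection can be chosen to fix $A^\diamond$ for all $A\in\mathcal C$. If $\mathcal E$ is finite, the equivalence also holds with "similarity-preserving" in place of "meet-preserving".*

*Proof.* The implication $1\Rightarrow2$ is trivial.

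$(3\Rightarrow1)$. Let $\mathbb P=(G,D,\delta)$ satisfy $\mathrm{Ext}(\mathbb P)=\mathcal E$. Put $t_h=U_h^\diamond$, and for $d\in D$ define
$$T(d)=\{h\in G\mid t_h\not\sqsubseteq d\},\qquad\alpha(d)=T(d)'',\qquad\psi(d)=d\sqcap\alpha(d)^\diamond.$$
Clearly $\psi(d)\sqsubseteq d$. We check four further properties.

*(a) The map $\psi$ preserves nonempty infima.* Let $d=\inf_i d_i$ for a nonempty family $(d_i)$. Then $T(d)=\bigcup_iT(d_i)$, so $\alpha(d)$ is the closure of $\bigcup_i\alpha(d_i)$ in $\mathcal C$. By (M1) it is also the closure of this union in $\mathcal E$. Therefore
$$\alpha(d)^\diamond=\Big(\bigcup_i\alpha(d_i)\Big)^\diamond=\inf_i\alpha(d_i)^\diamond,$$
and $\psi(d)=\inf_i\psi(d_i)$. In particular, $\psi$ is monotone.

*(b) We have $T(\psi(d))=T(d)$, so $\psi$ is idempotent.* The inclusion $\supseteq$ follows from $\psi(d)\sqsubseteq d$. For the other inclusion, fix $h\notin T(d)$.

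Suppose that $h\in g''$ for some $g\in T(d)$. Then every member of $\mathcal C$ that omits $h$ also omits $g$. Hence $U_h\subseteq U_g$ and $t_g\sqsubseteq t_h\sqsubseteq d$, contradicting $g\in T(d)$. Thus $T(d)\subseteq N_h$, so $\alpha(d)\subseteq U_h$ and $t_h\sqsubseteq\alpha(d)^\diamond$. Together with $t_h\sqsubseteq d$, this gives $h\notin T(\psi(d))$.

*(c) Every extent $\psi(d)^\diamond$ belongs to $\mathcal C$.* Let $A=\alpha(d)$. From $\psi(d)\sqsubseteq A^\diamond$ we get $A\subseteq\psi(d)^\diamond$. If $h\notin A$, then $t_h\sqsubseteq\psi(d)$ by (b), so $\psi(d)^\diamond\subseteq t_h^\diamond=U_h$. Thus $A\subseteq\psi(d)^\diamond\subseteq\widehat A$, and (M2) applies.

*(d) The map $\psi$ fixes $A^\diamond$ for every $A\in\mathcal C$.* If $h\notin A$, then $A\subseteq U_h$ and $t_h\sqsubseteq A^\diamond$. Hence $\alpha(A^\diamond)\subseteq A$, which gives $A^\diamond\sqsubseteq\alpha(A^\diamond)^\diamond$.

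By (a) and (b), $\psi$ is a meet-preserving projection. By (c) and (d), it realizes $\mathbb K$.

$(2\Rightarrow3)$. In the structure $\mathbb P_{\mathcal E}$ of Example 2, a projection realizing $\mathbb K$ has fixed set $\mathcal C$. If it is meet-preserving, then $\mathcal C$ is closed under nonempty infima of descriptions. This is (M1).

To prove (M2), let $A\in\mathcal C$ and $X\in\mathcal E$ with $A\subsetneq X\subseteq\widehat A$. We build a pattern structure in which every meet-preserving realization has to keep $X$. Let $D$ consist of all families $\mathcal U\subseteq\mathcal E$ that are upward closed in $(\mathcal E,\subseteq)$ and satisfy
$$\bigcap\mathcal U\subseteq X\ \Longrightarrow\ X\in\mathcal U.\tag{1}$$
The set $D$ contains $\mathcal E$ and is closed under intersections, so it is a complete semilattice under inclusion. Put $\delta(g)=\{Y\in\mathcal E\mid g\in Y\}$, which belongs to $D$. For $\mathcal U\in D$ and $B\subseteq G$ we have
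$$\mathcal U^\diamond=\bigcap\mathcal U,\qquad B^\diamond=\{Y\in\mathcal E\mid B\subseteq Y\}.$$
So the system of extents of this pattern structure is $\mathcal E$. Let $\psi$ be a meet-preserving projection realizing $\mathbb K$ in it.

For each $Z\in\mathcal E$ with $X\not\subseteq Z$, put $\mathcal W_Z=\{Y\in\mathcal E\mid Y\not\subseteq Z\}$. There is at least one such $Z$, namely $A$. Each $\mathcal W_Z$ is upward closed and contains $X$, so it belongs to $D$. Moreover,
$$\bigcap_Z\mathcal W_Z=X^\diamond,\tag{2}$$
because a set $Y\in\mathcal E$ not containing $X$ is missing from $\mathcal W_Y$.

We claim that $\psi(\mathcal W_Z)^\diamond\subseteq A$. Let $h\notin A$. The members of $\mathcal C$ that omit $h$ form a nonempty family, so by (M1) the set $U_h$ is the least member of $\mathcal E$ containing all of them. Since $X\subseteq\widehat A\subseteq U_h$ and $X\not\subseteq Z$, one of these members, say $B$, is not contained in $Z$. Then $B^\diamond\subseteq\mathcal W_Z$, and Proposition 1(3) gives
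$$\psi(\mathcal W_Z)^\diamond\subseteq\psi(B^\diamond)^\diamond=B.$$
As $h\notin B$, the claim follows.

By the claim and (1), $X\in\psi(\mathcal W_Z)$, that is, $X^\diamond\subseteq\psi(\mathcal W_Z)$ for every $Z$. Since $\psi$ preserves the infimum (2), it fixes $X^\diamond$. Hence $X=X^{\diamond\diamond}\in\mathcal C$, which proves (M2).

Finally, if $\mathcal E$ is finite, both semilattices used in the proof of $2\Rightarrow3$ are finite. Their similarity-preserving projections are therefore meet-preserving, and the last assertion follows. ∎

**Corollary 2.** *If the concept lattice of $\mathbb K$ is finite and distributive, the statements of Theorem 4 are equivalent to (M1) alone.*

*Proof.* It suffices to show that $\widehat A=A$ for $A\in\mathcal C$. Let $g\notin A$, and choose $Q\in\mathcal C$ maximal subject to $A\subseteq Q$ and $g\notin Q$. Then $Q$ is meet-irreducible and so, by distributivity, meet-prime. Hence some $h\notin Q$ lies in every member of $\mathcal C$ that is not contained in $Q$. For this $h$ we have $h\notin A$ and $U_h\subseteq Q$, so $g\notin\widehat A$. ∎

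**Example 4.** In general (M2) cannot be omitted. Let $\mathbb K_0$ be the context on $G=\{1,2,3,4\}$ whose columns are the four singletons. Obtain $\mathbb K$ by deleting the column $\{4\}$. Condition (M1) holds. However, $U_h=G$ for all $h$, so (M2) fails for $A=\emptyset$ and $X=\{4\}$. Thus, in some finite pattern structure represented by $\mathbb K_0$, no similarity-preserving projection deletes just this column, although the remaining concepts form a sublattice.

## 4 Limits of Realization

### 4.1 Posets of Descriptions

Single sequences or graphs, ordered by containment, need not have meets [1]. *Does Theorem 3 extend to such sets of descriptions?* Its assertion about greatest projections holds only for semilattices.

**Theorem 5.** *A poset $D$ with a top is a meet-semilattice if and only if, for every poset pattern structure $\mathbb P$ on $D$, every $\mathbb K\le_S\mathbb R(\mathbb P)$ has a greatest realizing projection. It suffices to require this for structures with one object.*

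*Proof.* One direction is Theorem 3. For the other, let $a\in D$. Take one object $g$ with $\delta(g)=a$, and take the context whose only extent is $\{g\}$. A projection realizes this context exactly when its fixed set lies in ${\downarrow}a=\{x\mid x\sqsubseteq a\}$. By assumption there is a greatest such projection $\psi_a$, for every $a$.

Let $x\sqsubseteq a$. Put $\varphi(d)=x$ if $x\sqsubseteq d$, and $\varphi(d)=\psi_x(d)$ otherwise. This map is contractive. It is monotone because $\psi_x$ is monotone with values in ${\downarrow}x$. It is idempotent because $x\not\sqsubseteq d$ implies $x\not\sqsubseteq\psi_x(d)$.

Since $x\in\varphi(D)\subseteq{\downarrow}a$, we get $x\in\psi_a(D)$. Hence $\psi_a(D)={\downarrow}a$. By Proposition 1(1), $\psi_a(d)$ is the infimum of $a$ and $d$ for every $d\in D$. ∎

If we ask only for some realizing projection, the contexts that are still guaranteed can be described exactly.

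**Theorem 6.** *Let $\mathbb K\le_S\mathbb K_0$, $\mathcal C=\mathrm{Ext}(\mathbb K)$ and $\mathcal E=\mathrm{Ext}(\mathbb K_0)$. The following are equivalent.*

1. *$\mathbb K$ is realized in every poset pattern structure that has a least description and representation context $\mathbb K_0$.*
2. *Whenever a nonempty family $\mathcal A\subseteq\mathcal C$ has no least member under inclusion, every $X\in\mathcal E$ with $X\subseteq\bigcap\mathcal A$ belongs to $\mathcal C$.*

*Proof.* $(2\Rightarrow1)$. For a description $d$, put $\mathcal A_d=\{A\in\mathcal C\mid A^\diamond\sqsubseteq d\}$. Let $W$ be the set of those $d$ for which some nonempty subfamily of $\mathcal A_d$ has no least member. The set $W$ is upward closed. Since $d^\diamond\subseteq A$ for all $A\in\mathcal A_d$, condition 2 gives $d^\diamond\in\mathcal C$ for $d\in W$. Therefore the extents of the elements of
$$F=W\cup\{A^\diamond\mid A\in\mathcal C\}\cup\{\bot\}$$
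are exactly the members of $\mathcal C$.

If $d\in W$, then $d\in F$. If $d\notin W$, the elements of $F$ below $d$ are $\bot$ and the $A^\diamond$ with $A\in\mathcal A_d$. One of them is greatest, because $\mathcal A_d$ is empty or has a least member. So $F$ is the fixed set of a projection realizing $\mathbb K$.

$(1\Rightarrow2)$. Suppose that $\mathcal A$ and $X\in\mathcal E\setminus\mathcal C$ violate condition 2. Add a description $z$ to $\mathbb P_{\mathcal E}$, setting for $Y\in\mathcal E$
$$Y\sqsubset z\iff Y\supseteq A\text{ for some }A\in\mathcal A,\qquad z\sqsubset Y\iff Y\subseteq X.$$
Since $X\subsetneq A$ for all $A\in\mathcal A$, this is a partial order. Its least element is $G$, and $z^\diamond=X$. If $z$ is a lower bound of $\delta(B)$, then $B\subseteq X$, so $z$ lies below the old infimum of $\delta(B)$. These infima are therefore unchanged, and we have a poset pattern structure with system of extents $\mathcal E$.

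A projection $\psi$ realizing $\mathbb K$ fixes each $A\in\mathcal A$, since $A$ is the only description with extent $A$. It does not fix $z$. So $\psi(z)$ is a set $Y\in\mathcal E$ that contains some $A_0\in\mathcal A$. By monotonicity, $Y$ is contained in every member of $\mathcal A$. Then $A_0$ is the least member of $\mathcal A$, a contradiction. ∎

### 4.2 Complexity of Realization

By Theorem 3, realizability in a pattern structure amounts to checking that each column of $\mathbb K$ is an extent. When the conditions of Theorem 4 or Theorem 6 fail, the corresponding realization may still exist in a particular structure. Deciding whether it does is hard.

We use two NP-complete problems. *Set Splitting* asks whether a finite set $V$ can be partitioned into two parts that both meet each of the given nonempty subsets $e\subseteq V$ [7]. *Multicoloured Clique* asks whether a graph with given vertex classes $V_1,\dots,V_n$ has a clique with one vertex in each class. Karp's reduction from satisfiability [10] produces instances of this form.

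**Theorem 7.** *The following problems are NP-complete.*

1. *Given a finite context $\mathbb K_0=(G,M,I)$, viewed as a pattern structure on $(\wp(M),\cap)$, and a finite context $\mathbb K\le_S\mathbb K_0$, decide whether a similarity-preserving projection realizes $\mathbb K$. This is NP-complete already when $\mathbb K$ has two attributes.*
2. *Given a finite poset pattern structure $\mathbb P$, with a least description and an explicitly listed order, and a finite context $\mathbb K\le_S\mathbb R(\mathbb P)$, decide whether a projection realizes $\mathbb K$.*

*Proof.* **1.** A projection preserves similarity exactly when its fixed set is closed under $\sqcap$. Necessity is clear. For sufficiency, $\psi(x)\sqcap\psi(y)$ is then fixed and lies between $\psi(x\sqcap y)$ and $x\sqcap y$. So the relevant fixed sets are the families in $\wp(M)$ that contain $\emptyset$ and are closed under union and intersection.

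Such a family consists of all unions of at most $|M|$ generators: for each attribute that occurs in it, take the least member containing that attribute. A list of generators is a certificate. We check that the intersection of any two generators is a union of generators. We also check that $\mathbb K$ and the context whose columns are the extents of the generators are each simpler than the other. Hence the problem is in NP.

Given an instance of Set Splitting, let $M=V\cup\{p_1,p_2\}$ with new attributes $p_1,p_2$. Take objects $g_1,g_2$ with $\delta(g_i)=V\cup\{p_i\}$. For each given subset $e$, take an object $h_e$ with $\delta(h_e)=M\setminus e$. A set $f\subseteq M$ has extent $\{g_i\}$ exactly when $f\cap\{p_1,p_2\}=\{p_i\}$ and $f$ meets every $e$. Let $\mathbb K$ have the columns $\{g_1\}$ and $\{g_2\}$. Then $\mathbb K\le_S\mathbb K_0$, and its extents are $G,\{g_1\},\{g_2\},\emptyset$.

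If $(S_1,S_2)$ is a splitting partition, the fixed set $\{\emptyset,\ S_1\cup\{p_1\},\ S_2\cup\{p_2\},\ M\}$ gives a similarity-preserving realization.

Conversely, such a realization fixes sets $f_1,f_2$ with $f_i^\diamond=\{g_i\}$. Their intersection is fixed, and its extent contains $g_1$ and $g_2$, so this extent is $G$. Thus $f_1\cap f_2$ meets no $e$. Each $e$ therefore meets both $f_1$ and $f_2\setminus f_1$, and $(V\cap f_1,\ V\setminus f_1)$ is a splitting partition.

**2.** The fixed set is a certificate, so the problem is in NP. Take an instance of Multicoloured Clique with $n\ge2$ and no edges inside a class. Let $D$ consist of the vertices, the edges, and new elements $\bot$, $\top$, $t$, $a_i$ for $1\le i\le n$, and $z_{ij}$ for $i<j$. The order has least element $\bot$ and greatest element $\top$, and is otherwise generated by these relations:

- each vertex of $V_i$ lies below $a_i$ and below its incident edges;
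- all edges and all $a_i$ lie below $t$;
- $a_i$, $a_j$ and the edges between $V_i$ and $V_j$ lie below $z_{ij}$.

Let $G=\{0,1,\dots,n\}$, $\delta(0)=t$, and $\delta(i)=a_i$ for $i\ge1$. Distinct $a_i$ have only $\bot$ as a common lower bound, so this is a poset pattern structure. Its extents are as follows.

| $d$ | $\bot$ | $a_i$, vertices of $V_i$ | $t$, edges | $z_{ij}$, $\top$ |
|---|---|---|---|---|
| $d^\diamond$ | $G$ | $\{0,i\}$ | $\{0\}$ | $\emptyset$ |

Let $\mathbb K$ have the columns $\{0,i\}$ for $1\le i\le n$. Its extents are the nonempty sets in the table.

Suppose that $\psi$ realizes $\mathbb K$. Then it fixes some $f_i\in V_i\cup\{a_i\}$ for each $i$, and it fixes no $z_{ij}$. So $\psi(z_{ij})$ lies strictly below $z_{ij}$ and above both $f_i$ and $f_j$. It can only be an edge with ends $f_i$ and $f_j$. Hence $f_1,\dots,f_n$ form a clique.

Conversely, given a clique with vertices $v_i\in V_i$, let $F$ consist of its vertices, its edges, $\bot$ and $t$. The greatest element of $F$ below $\top$ is $t$. Below $z_{ij}$ it is the edge $v_iv_j$, and below $a_i$ it is $v_i$. Below a vertex or an edge outside $F$, the set $F$ contains only $\bot$ and at most one vertex. By Proposition 1, $F$ is the fixed set of a projection realizing $\mathbb K$. ∎

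## 5 Conclusion

We have shown that the correspondence of [3] between o-projections and simpler contexts holds for all pattern structures. Each simpler context has a greatest realization, which keeps the surviving concepts unchanged. For finite $G$ it is evaluated on a description with at most $|G|$ similarity operations. These realizations form a complete lattice even when the set of all projections is not a semilattice.

We have also characterized the pairs of contexts that guarantee a meet-preserving realization, and those that guarantee a realization over posets with a least element. For individual finite structures, both questions are NP-complete.

One case is left for future work. When the original concept lattice is infinite, conditions (M1) and (M2) are sufficient for realization by a projection preserving binary meets. We have proved their necessity in that case only for projections preserving all nonempty meets.
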